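\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sol}{\mathcal{S}^*}
\newcommand{\be}{\bar{\epsilon}}

\title{Sequential SAA without Conditioning for\\ Two-stage Stochastic Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a sequential sample average approximation (SAA) algorithm for two-stage stochastic linear programs and bound its work complexity, counted in second-stage linear programs. Pasupathy and Song obtained the canonical rate $W^{-1/2}$ assuming that the sample-path problems stay well conditioned and that the sampling error is small uniformly over the feasible set. We remove the first hypothesis. We replace the second by a first-moment bound at one pair of points at a time, localized near the solution set. If $m$ scenarios make this error at most $Rm^{-\beta}$, then the expected optimality gap after expected work $W$ is $O(W^{-\beta})$, with no logarithmic factor. No Lipschitz bound is needed, and the sampling may be dependent, biased or heavy-tailed. With a tolerance of the right order, the constant in dimension $n$ is asymptotically of order $R(n\log 2n)^{\beta}$. For $1/2\le\beta\le 1$ this is minimax optimal apart from the factor $\log 2n$. Under quadratic growth, the rate is $W^{-1-1/k}$ for scrambled nets on fixed-recourse problems with $k$ uniform inputs, and $W^{-2}$ for Latin hypercube sampling on simple-recourse problems.
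\end{abstract}

\section{INTRODUCTION}
A \emph{two-stage stochastic linear program} (2SLP) asks for a minimizer of $f(x)=c^\top x+\E[Q(x,\xi)]$ over a polytope $\X$, where $Q(x,\xi)$ is the value of a random linear program (LP). Sample average approximation (SAA) replaces the expectation by an average over $m$ scenarios. One evaluation of this average costs $m$ LPs, so the \emph{work} of an algorithm is taken to be the number of second-stage LPs it solves.

Pasupathy and Song~\cite{PS} solve a sequence of such problems inexactly, with geometrically growing samples and warm starts. Their main result~\cite[Theorem 5.3]{PS} states that the $L$-th iterate $\hat x^L$ and the cumulative work $W_L$ satisfy
\begin{equation}\label{eq:PS}
\E[f(\hat x^L)-\min f]\le \tau_0/\E[\sqrt{W_L}].
\end{equation}
It rests on two substantial hypotheses:
\begin{enumerate}
\item[(i)] the condition number of the sample-path problem, that is, the solver's complexity constant divided by the first-order growth rate of the objective, has a second moment bounded independently of $m$~\cite[Assumption 4]{PS};
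\item[(ii)] the \emph{supremum} over $\X$ of the sampling error has second moment at most $\kappa_0/m$~\cite[Assumption 2]{PS}.
\end{enumerate}
With the solver bounds used in~\cite{PS}, hypothesis (i) fails already for a newsvendor with uniform demand. For Latin hypercube sampling (LHS) and randomized quasi-Monte Carlo, the justification of (ii) in~\cite{PS} is only pointwise in $x$, as its authors note. Moreover, $\kappa_0$ can be exponentially larger than the pointwise variance. Section~\ref{sec:ass} gives the examples. This raises three questions.
\begin{enumerate}
\item[(a)] Can the rate \eqref{eq:PS} be attained with no conditioning hypothesis?
\item[(b)] Is pointwise accuracy enough, and how does the work then depend on the dimension?
\item[(c)] When variance reduction or curvature lowers the sampling error, does the work complexity improve by the full amount?
\end{enumerate}

\subsection{Summary and Insight on Main Results}
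We give an algorithm that answers all three affirmatively. We describe a sampling scheme by its \emph{resolution} $r(m)$. This is the expected amount by which a sample of size $m$ misjudges the difference between two given points, beyond an allowance proportional to their optimality gaps. Our main result, Theorem~\ref{thm:work}, states that $r(m)\le Rm^{-\beta}$ implies
\[
\E[f(\hat x^L)-\min f]\le \tau\left(\frac{n\log 2n}{\E[W_L]}\right)^{\beta}\qquad\text{for every } L\ge1,
\]
where $n$ is the dimension of $\X$ and $\tau$ is explicit up to a factor depending only on $\beta$. Hypothesis (ii) alone gives $\beta=1/2$, and hence \eqref{eq:PS}. So does a bounded variance of $Q(x,\xi)$, under independent and identically distributed (iid) sampling or LHS. Theorem~\ref{thm:lower} shows that for $1/2\le\beta\le1$ only the factor $\log 2n$ can be improved.

The sample size schedule uses $\beta$ but not $R$. If only an upper bound on $\beta$ is known, the rate still holds outside a set of iterations of arbitrarily small density, and there the factor $\log 2n$ disappears (Theorem~\ref{thm:unknown}).

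The idea is to measure a warm start by volume. The analysis in~\cite{PS} measures it by distance, and converting a small optimality gap into a small distance is what calls for a condition number. Volumes need no such conversion: halving the height of a sublevel set of any convex function divides its volume by at most $2^n$. The difficulty is to keep a localization model whose volume tracks that of the sublevel set, although any single cut may be wrong.

As in~\cite{PS}, master computations are not counted as work. Ours are heavier than those of a bundle method, and the contribution is theoretical.

\subsection{Related Literature}
The closest work is~\cite{PS}. Applying a linearly convergent solver to a single sample-path problem loses a factor $\log W$~\cite{RS}. For example, Chen, Fu, Tu and Zhang~\cite{CFTZ} match the SAA solution with $O(m\log m)$ scenario evaluations, assuming iid data, a bounded density and local strong convexity. Warm starts avoid the logarithm for smooth, strongly convex problems~\cite{NBPY}.

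Stochastic approximation attains $W^{-1/2}$ given unbiased subgradients with bounded second moments~\cite{NJLS}, and restarts give faster rates under uniform convexity~\cite{JN}. Hinder and Jiang~\cite{HJ} obtain $o(W^{-1/2})$ on each fixed iid instance with uniformly Lipschitz scenario costs. We claim no better exponent in those settings. Their hypotheses do not follow from (ii), however, and they do not deliver the rates of variance-reduced sampling. Stochastic cutting-plane methods~\cite{MOSZ} are optimal up to polylogarithmic factors for Lipschitz objectives whose subgradient noise is bounded in every direction with high probability. We assume nothing about the size or the error of subgradients, and we lose no logarithm of the accuracy.

Several ingredients are borrowed. Cuts through centroids go back to the center-of-gravity method; see~\cite{BV} for its history and an approximate version. Testing points near the center to learn the shape of a convex set is the idea of shallow-cut rounding~\cite{GLS}. Exponential weights over a convex set come from online learning~\cite{HAK}, conic lifting of a cutting-plane method from~\cite{NV}, and the fading of old cuts from stochastic decomposition~\cite{HS}. Our stopping test is an accuracy certificate~\cite{NOR} with capped weights, obtained by the duality used in soft-margin boosting~\cite{DBS}. The allowance in the definition of $r$ is modeled on offset localization~\cite{LRS}. The new part is the warm start built from these ingredients and its analysis.

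\subsection{Organization of the Paper}
Section~\ref{sec:setup} states the problem and the assumptions, and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:vol} proves the volume estimates. Section~\ref{sec:work} contains the complexity theorems and the lower bound. Section~\ref{sec:schemes} computes $\beta$ for common sampling schemes.

\section{PROBLEM SETUP}\label{sec:setup}
The problem is
\[
\min\ f(x):=c^\top x+\E[Q(x,\xi)]\quad\text{s.t.}\quad x\in\X:=\{x\in\R^{n_1}_+: Ax=b\},\tag{$P$}
\]
where $Q(x,\xi):=\min\{c_2(\xi)^\top y: W(\xi)y\ge h(\xi)-T(\xi)x,\ y\ge0\}$. A sample $\xi_1,\dots,\xi_m$ defines the sample-path function and its error,
\[
F(x):=c^\top x+\frac1m\sum_{i=1}^mQ(x,\xi_i),\qquad \be:=F-f.
\]
Solving the $m$ LPs at $x$ yields optimal dual vectors $\pi_i$. By weak duality, the \emph{cut vector} $g:=c-m^{-1}\sum_iT(\xi_i)^\top\pi_i$ satisfies
\begin{equation}\label{eq:cut}
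g^\top(x-x')\ge F(x)-F(x')\qquad\text{for all }x'\in\X.
\end{equation}

\subsection{Further Notation and Convention}
We identify the affine hull of $\X$ with $\R^n$, $n\ge1$, and put $d:=n+1$. Let $\Sol$ be the solution set of $(P)$, and fix $x^*\in\Sol$. Write
\[
\mu(x):=f(x)-f(x^*),\qquad \Delta:=\max_{\X}\mu,\qquad \Sol(\theta):=\{x\in\X:\mu(x)\le\theta\}.
\]
The volume of a set $S$ is $|S|$, and $[a]_+:=\max\{a,0\}$. Logarithms are natural. The letter $C$ denotes a constant that depends only on its subscripts, if any, and may change between occurrences. Contracting $\Sol(\theta')$ toward $x^*$ and using convexity shows that
\begin{equation}\label{eq:doubling}
|\Sol(\theta')|\le\max\{1,\theta'/\theta\}^n\,|\Sol(\theta)|\qquad(\theta>0,\ \theta'\ge0).
\end{equation}

\subsection{Assumptions}\label{sec:ass}
The following two assumptions are in force throughout.

\begin{assumption}[Relatively Complete Recourse]\label{a:rcr}
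The set $\X$ is compact and $f$ is finite and continuous on it. For every generated scenario, $Q(\cdot,\xi)$ is almost surely finite on $\X$.
\end{assumption}

\begin{assumption}[Resolution]\label{a:res}
For a sample of size $m$, let $\mathcal F$ be the history preceding its generation, and let
\[
e(x,x'):=\bigl[\be(x')-\be(x)-\tfrac12\mu(x)-\mu(x')\bigr]_+ .
\]
There are constants $r(m)<\infty$ such that $\E[e(x,x')\mid\mathcal F]\le r(m)$ for every $\mathcal F$-measurable $x\in\X$ and every fixed $x'\in\X$.
\end{assumption}

By \eqref{eq:cut}, a cut vector computed at $x$ satisfies
\begin{equation}\label{eq:key}
g^\top(x-x')\ge\tfrac12\mu(x)-2\mu(x')-e(x,x').
\end{equation}
This is the only property of the samples that the analysis of the algorithm uses.

Assumption 2 of~\cite{PS} requires $\E[\sup_\X|\be|^2\mid\mathcal F]\le\kappa_0/m$. It implies Assumption~\ref{a:res} with $r(m)=2\sqrt{\kappa_0/m}$. Three iid examples show what is gained by our weaker hypotheses.

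\emph{Conditioning.} Let $\X=[0,1]$, $c=0$ and $Q(x,\xi)=|x-\xi|$, with $\xi$ uniform on $[0,1]$. The function $F$ has Lipschitz constant $1$, while its slopes next to its solution set have size at most $2/m$. For the subgradient and level methods discussed in~\cite{PS}, the complexity constant is a multiple of the Lipschitz constant. The resulting condition number grows linearly in $m$.

\emph{Uniformity.} Let $\X=[-1,1]^n$ and $Q(x,\xi)=2^{n/2}[\xi^\top x-n+1]_+$, with $\xi$ uniform on $\{\pm1\}^n$. For each $x$, at most one $\xi$ has $Q(x,\xi)>0$. Hence $\E[Q(x,\xi)^2]\le1$, and we may take $r(m)=2/\sqrt m$. But the choice $m=1$, $x=\xi_1$ shows that $\kappa_0\ge2^n-2$.

\emph{Subgradient moments.} Let $\X=[0,1]$ and $Q(x,\xi)=[1-x/\xi]_+$, with $\xi$ uniform on $(0,1)$. Again we may take $r(m)=2/\sqrt m$. The derivative of $Q$ at $x$ has second moment $1/x-1$, which is unbounded.

\section{SEQUENTIAL SAA WITH SOFT CUTS}\label{sec:alg}
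The algorithm has outer iterations $\ell=1,2,\dots$, with sample sizes $m_\ell$ and tolerances $\epsilon_\ell:=\nu2^{-\ell}$. Each inner iteration draws a new sample and produces one cut. There are three design principles.
\begin{enumerate}
\item[(1)] A cut penalizes the points it would exclude but does not delete them. Old cuts keep a reduced weight and form the warm start.
\item[(2)] The query point is random. A good query then indicates that a sizable part of the search region is good, which could not be inferred from a lucky centroid.
\item[(3)] An outer iteration ends when many cuts jointly certify the tolerance, so that no single sample has much influence.
\end{enumerate}

Number the cuts consecutively over the whole run. Cut $j$ is produced in outer iteration $\ell(j)$, at the point $x_j$, and has vector $g_j$. During outer iteration $\ell$ its weight is $\omega_j:=4^{\ell(j)-\ell}$. Fix $H\ge d$. On the cone $\C:=\{(sx,s):x\in\X,\ s\ge0\}\subset\R^d$, the cuts collected so far define the \emph{model}
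\begin{equation}\label{eq:model}
U(u,s):=H\epsilon_\ell\,s+\sum_j\omega_j\bigl[1-g_j^\top(sx_j-u)\bigr]_+,\qquad Z(U):=\int_\C e^{-U}.
\end{equation}
The model is convex, nonnegative and coercive on $\C$. Let $\bar w$ and $\Sigma$ be the mean and covariance of the log-concave density $e^{-U}/Z(U)$. A \emph{probe set} for $U$ is any measurable subset $\mathcal E$ of
\[
\mathcal E_U:=\{\bar w+\tfrac1{10}\Sigma^{1/2}v:\|v\|_2\le1\}
\]
with $|\mathcal E|\ge2^{-d}|\mathcal E_U|$. One may take $\mathcal E=\mathcal E_U$. The slack leaves room for approximate moments, such as those obtained by random walks~\cite{LV}. Finding a probe set involves no second-stage LP.

\begin{algorithm}[ht]
\caption{Sequential SAA with soft cuts.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a sampling scheme, sample sizes $(m_\ell)$, constants $\nu>0$ and $H\ge d$.
\FOR{$\ell=1,2,\dots$}
\STATE Form the model $U$ in \eqref{eq:model} from all stored cuts.
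\WHILE{$\min_\C U<H$}
\STATE Draw $(u,s)$ uniformly from a probe set for $U$, and set $x_j:=u/s$ for the next index $j$.
\STATE Generate a sample of size $m_\ell$, solve its LPs at $x_j$, and form $g_j$.
\STATE Add cut $j$ to $U$ with weight $1$.
\ENDWHILE
\STATE Take $\lambda^\ell$ from Lemma~\ref{lem:cert} and report $\hat x^\ell:=\sum_j\lambda_j^\ell x_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:probe} will show that $s>0$ in line 5. The test in line 4 is a master LP, and its dual supplies the weights in line 9.

\begin{lemma}\label{lem:cert}
If $\min_\C U\ge H$, there is a probability vector $\lambda^\ell$ with
\[
\lambda_j^\ell\le\omega_j/H\ \text{ for all } j,\qquad \max_{x\in\X}\sum_j\lambda^\ell_j\,g_j^\top(x_j-x)\le\epsilon_\ell .
\]
\end{lemma}
\begin{proof}
Write $\omega_j[a]_+=\max_{0\le\alpha_j\le\omega_j}\alpha_ja$. By LP duality,
\[
\min_\C U=\max_{0\le\alpha\le\omega}\ \inf_{s\ge0,\,x\in\X}\Bigl\{\sum_j\alpha_j+s\Bigl(H\epsilon_\ell-\sum_j\alpha_jg_j^\top(x_j-x)\Bigr)\Bigr\}.
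\]
The infimum is $\sum_j\alpha_j$ if the coefficient of $s$ is nonnegative for all $x\in\X$, and is $-\infty$ otherwise. Take a maximizer $\alpha$ and divide it by $\sum_j\alpha_j\ge H$.
\end{proof}

Let $N_\ell$ be the number of inner iterations in outer iteration $\ell$, so that $W_L=\sum_{\ell\le L}m_\ell N_\ell$. Define
\[
K_\ell:=\max\Bigl\{1,\max_{k\le\ell}\frac{r(m_k)}{\epsilon_k}\Bigr\},\qquad B_\ell:=\frac1H\sum_{k\le\ell}2^{k-\ell}\,\E[N_k],\qquad B_0:=0 .
\]
Write $e_j(x')$ for the value of $e(x_j,x')$ on the $j$-th sample. Whether an inner iteration takes place is decided before its random draws. Summing conditional expectations therefore gives, for fixed $x'\in\X$, $k\le\ell$ and $M\le\infty$,
\begin{equation}\label{eq:wald}
\E\Bigl[\sum_j e_j(x')\Bigr]\le r(m_k)\,\E[\min\{M,N_k\}]\le 2^{\ell-k}K_\ell\,\epsilon_\ell\,\E[\min\{M,N_k\}],
\end{equation}
where $j$ runs over the first $\min\{M,N_k\}$ cuts of outer iteration $k$. The next lemma reduces the error analysis to a bound on $B_\ell$.

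\begin{lemma}[Solution Quality]\label{lem:error}
If $B_\ell<\infty$, then $B_\ell\ge1$ and
\[
\E[\mu(\hat x^\ell)]\le\E\Bigl[\sum_j\lambda_j^\ell\mu(x_j)\Bigr]\le4K_\ell B_\ell\,\epsilon_\ell .
\]
\end{lemma}
\begin{proof}
When outer iteration $\ell$ ends, $H\le U(0)=\sum_{k\le\ell}4^{k-\ell}N_k$. Hence $B_\ell\ge1$. The first inequality is convexity. By \eqref{eq:key} with $x'=x^*$ and Lemma~\ref{lem:cert},
\[
\frac12\sum_j\lambda_j^\ell\mu(x_j)\le\epsilon_\ell+\frac1H\sum_j4^{\ell(j)-\ell}e_j(x^*).
\]
By \eqref{eq:wald}, the right side has mean at most $(1+K_\ell B_\ell)\epsilon_\ell\le2K_\ell B_\ell\epsilon_\ell$.
\end{proof}

\section{VOLUME ESTIMATES}\label{sec:vol}
We use $Z(U)$ as the volume of the model. The first two lemmas are deterministic.

\begin{lemma}\label{lem:scale}
For every model $U$ and every $\rho\in(0,1]$,
\[
Z(\rho U)\le\rho^{-d}e^{(1-\rho)\min U}Z(U).
\]
\end{lemma}
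\begin{proof}
Let $w_0$ minimize $U$. The map $w\mapsto(1-\rho)w_0+\rho w$ sends $\C$ into itself and has Jacobian $\rho^d$. By convexity, the value of $U$ at the image of $w$ is at most $(1-\rho)\min U+\rho U(w)$. Restrict the integral $Z(U)$ to the image and change variables.
\end{proof}

We need three facts from~\cite[Theorem 5.1, Lemmas 5.4 and 5.5]{LV}. Marginals of log-concave densities are log-concave. A log-concave density on $\R$ puts mass at least $1/e$ on each side of its mean. If its variance is $1$, it is bounded by $1$.

\begin{lemma}\label{lem:probe}
Let $U$ be a model of outer iteration $\ell$ with $\min U<H$, and let $\mathcal E$ be a probe set for $U$.
\begin{enumerate}
\item[(a)] Every $(u,s)\in\mathcal E$ lies in the interior of $\C$. Adding a cut of weight $1$ at $u/s$, with any vector $g$, multiplies $Z(U)$ by at most $e^{-1/6}$.
\item[(b)] Every $(u,s)\in\mathcal E$ has $s\le6/\epsilon_\ell$.
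\item[(c)] $e^{\min U}Z(U)\le(42\sqrt d)^d\,|\mathcal E|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p=e^{-U}/Z(U)$, and let $\E_p$ denote integration against $p$.

(a) Take a closed halfspace that meets $\mathcal E_U$, and apply the three facts to the standardized marginal in its normal direction. The halfspace has mass at least $1/e-1/10>1/4$. A point outside the interior of $\C$ lies in a closed halfspace of mass zero, so $\mathcal E_U$ is contained in that interior.

Let $x=u/s$. The linear function $(u',s')\mapsto g^\top(s'x-u')$ vanishes at $(u,s)$, so it is nonpositive on a set of mass at least $1/4$. On that set the new term of the model is at least $1$. Thus $Z$ is multiplied by at most $1-(1-e^{-1})/4<e^{-1/6}$.

(b) Jensen's inequality and Lemma~\ref{lem:scale} give
\[
e^{\E_p[U]/2}\le\E_p[e^{U/2}]=Z(U/2)/Z(U)\le2^de^{H/2}.
\]
Hence $H\epsilon_\ell\,\E_p[s]\le\E_p[U]\le H+2d\log2\le3H$. The ellipsoid $\mathcal E_U$ is symmetric about $\bar w$ and lies in $\{s>0\}$. So $s\le2\E_p[s]\le6/\epsilon_\ell$ on it.

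(c) The entropy of $p$ is at least $-\log\max p$. It is at most the entropy of a Gaussian with covariance $\Sigma$. Therefore
\[
e^{\min U}Z(U)=1/\max p\le(2\pi e)^{d/2}\sqrt{\det\Sigma}.
\]
The unit ball contains a cube of side $2/\sqrt d$, so $|\mathcal E|\ge(10\sqrt d)^{-d}\sqrt{\det\Sigma}$. Finally, $10\sqrt{2\pi e}<42$.
\end{proof}

We compare the models with the deterministic sets
\[
A_\ell:=\{(sx,s):x\in\Sol(\epsilon_\ell),\ 0\le s\le1/\epsilon_\ell\},\qquad |A_\ell|=\frac{|\Sol(\epsilon_\ell)|}{d\,\epsilon_\ell^{\,d}} .
\]
By \eqref{eq:doubling}, $|A_\ell|$ is positive and increasing in $\ell$.

Let $U^\ell$ be the model at the start of outer iteration $\ell$. Let $U_j$ and $\mathcal E_j$ be the model and the probe set from which $x_j$ is drawn, and note that $\min U_j<H$. Two random variables enter the comparison. The first is the rank of $x_j$ within its probe set,
\[
\zeta_j:=\bigl|\{(u,s)\in\mathcal E_j:\mu(u/s)\le\mu(x_j)\}\bigr|\big/|\mathcal E_j| .
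\]
Given the history before the draw, $\zeta_j$ is a distribution function evaluated at its own random variable. So $\zeta_j\le a$ has conditional probability at most $a$, and
\begin{equation}\label{eq:rank}
\E[\zeta_j^{-1/2}\mid\text{history}]\le2 .
\end{equation}
The second is, for $M\le\infty$,
\[
Y_{\ell,M}:=1+\frac1H\sum_i4^{\ell(i)-\ell}\Bigl(3+\frac{\bar e_{i,\ell}}{\epsilon_\ell}\Bigr).
\]
Here $\bar e_{i,\ell}$ is the average of $e_i(\cdot)$ over $\Sol(\epsilon_\ell)$. The sum runs over all cuts of earlier outer iterations and the first $\min\{M,N_\ell\}$ cuts of outer iteration $\ell$. By \eqref{eq:wald} and Tonelli's theorem,
\begin{equation}\label{eq:Y}
\E[Y_{\ell,M}]\le1+4K_\ell\Bigl(\frac{B_{\ell-1}}2+\frac{\E[\min\{M,N_\ell\}]}H\Bigr).
\end{equation}

\begin{lemma}\label{lem:two}
The following hold almost surely.
\begin{enumerate}
\item[(a)] If $j$ is among the first $M$ cuts of outer iteration $\ell$, where $Y_{\ell,M}<\infty$, then
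\[
Z(U_j)\ge e^{-2H}\,Y_{\ell,M}^{-d}\,|A_\ell| .
\]
\item[(b)] If $\ell(j)<\ell$, then
\[
Z(U^\ell)\le\zeta_j^{-1}\Bigl(252\sqrt d\;4^{\ell-\ell(j)}\Bigl(1+\frac{\mu(x_j)}{\epsilon_\ell}\Bigr)\Bigr)^d|A_\ell| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At a point $(sx,s)\in A_\ell$, the first term of \eqref{eq:model} is at most $H$. By \eqref{eq:key},
\[
[1-s\,g_i^\top(x_i-x)]_+\le1+s\bigl(2\mu(x)+e_i(x)\bigr)\le3+e_i(x)/\epsilon_\ell .
\]
If $(sx,s)$ is uniform on $A_\ell$, then $x$ is uniform on $\Sol(\epsilon_\ell)$. So the average of $U_j$ over $A_\ell$ is at most $HY_{\ell,M}$. Put $\rho=1/Y_{\ell,M}$. Jensen's inequality gives $Z(\rho U_j)\ge e^{-H}|A_\ell|$, while Lemma~\ref{lem:scale} gives $Z(\rho U_j)\le\rho^{-d}e^HZ(U_j)$.

(b) Comparing terms in \eqref{eq:model} shows that $U^\ell\ge4^{\ell(j)-\ell}U_j$. By Lemma~\ref{lem:scale} and Lemma~\ref{lem:probe}(c),
\[
Z(U^\ell)\le4^{d(\ell-\ell(j))}e^{\min U_j}Z(U_j)\le\bigl(42\sqrt d\;4^{\ell-\ell(j)}\bigr)^d|\mathcal E_j| .
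\]
By Lemma~\ref{lem:probe}(b), the set defining $\zeta_j$ consists of points $(sx,s)$ with $x\in\Sol(\mu(x_j))$ and $s\le6/\epsilon_{\ell(j)}\le6/\epsilon_\ell$. With \eqref{eq:doubling}, this gives
\[
\zeta_j|\mathcal E_j|\le\frac{6^d\,|\Sol(\mu(x_j))|}{d\,\epsilon_\ell^{\,d}}\le6^d\Bigl(1+\frac{\mu(x_j)}{\epsilon_\ell}\Bigr)^d|A_\ell| .\qedhere
\]
\end{proof}

Part (b) takes the place of the conditioning hypothesis. One recent good query shows that the warm start is not much larger than the target $A_\ell$, whatever the shape of $f$.

\section{ITERATION AND WORK COMPLEXITY GUARANTEES}\label{sec:work}
The certificate that ends an outer iteration supplies recent good queries for the next one. This yields a bound on the number of inner iterations.

\begin{theorem}[Iteration Complexity]\label{thm:iter}
Under Assumptions~\ref{a:rcr} and~\ref{a:res}, for any sample sizes, any $\nu>0$ and any $H\ge d$, every outer iteration of Algorithm~\ref{alg} ends almost surely. For all $L\ge1$,
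\[
\E[N_L]\le HB_L,\qquad \E[\mu(\hat x^L)]\le4K_LB_L\,\epsilon_L,
\]
and
\begin{equation}\label{eq:B}
B_L\le C\Bigl(1+\frac dH\log(dK_L)+\Bigl(\frac23\Bigr)^L\frac dH\log\Bigl(1+\frac\Delta\nu\Bigr)\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
By the definition of $B_L$ and Lemma~\ref{lem:error}, it suffices to prove \eqref{eq:B}. We proceed by induction on $\ell$, assuming $B_{\ell-1}<\infty$. Put $\Phi_\ell:=[\log(Z(U^\ell)/|A_\ell|)]_+$.

\emph{Step 1: the starting volume.} For $\ell=1$ we have $Z(U^1)=|\X|\,n!/(H\epsilon_1)^d$. Since $d!\le H^d$ and $\X=\Sol(\Delta)$, inequality \eqref{eq:doubling} gives
\begin{equation}\label{eq:phi1}
\Phi_1\le d\log(1+\Delta/\epsilon_1)\le2d\log(1+\Delta/\nu).
\end{equation}
For $\ell\ge2$, take logarithms in Lemma~\ref{lem:two}(b) and average over $j$ with the weights $\lambda=\lambda^{\ell-1}$. By concavity of the logarithm,
\begin{align*}
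\Phi_\ell\le{}&d\log(252\sqrt d)+2\log\sum_j\lambda_j\zeta_j^{-1/2}+2d\log\sum_j\lambda_j2^{\ell-\ell(j)}\\
&+d\log\Bigl(1+\sum_j\lambda_j\frac{\mu(x_j)}{\epsilon_\ell}\Bigr).
\end{align*}
The positive part causes no difficulty because the right side is nonnegative.

Recall that $\lambda_j\le4^{\ell(j)-\ell+1}/H$. By \eqref{eq:rank}, summed as in \eqref{eq:wald}, the first sum has mean at most $2B_{\ell-1}$. The second is at most $2H^{-1}\sum_{k<\ell}2^{k-\ell+1}N_k$, so it also has mean at most $2B_{\ell-1}$. By Lemma~\ref{lem:error}, the third has mean at most $8K_\ell B_{\ell-1}$. Since $d\ge2$ and $B_{\ell-1}\ge1$, Jensen's inequality yields
\begin{equation}\label{eq:phi}
\E[\Phi_\ell]\le Cd\log(dK_\ell B_{\ell-1})\qquad(\ell\ge2).
\end{equation}

\emph{Step 2: the number of cuts.} Let $M<\infty$. If $j$ is the $k$-th cut of outer iteration $\ell$, then $Z(U_j)\le e^{-(k-1)/6}Z(U^\ell)$ by Lemma~\ref{lem:probe}(a). Take $k=\min\{M,N_\ell\}$ and compare with Lemma~\ref{lem:two}(a):
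\[
\min\{M,N_\ell\}\le1+6\Phi_\ell+12H+6d\log Y_{\ell,M}.
\]
This holds trivially when $N_\ell=0$. Take expectations, using Jensen's inequality and \eqref{eq:Y}. The resulting right side grows only logarithmically in $\E[\min\{M,N_\ell\}]$, so this mean is bounded uniformly in $M$. Hence $\E[N_\ell]<\infty$. Letting $M\to\infty$ and using $B_\ell=B_{\ell-1}/2+\E[N_\ell]/H$, we obtain
\begin{equation}\label{eq:N}
\E[N_\ell]\le1+6\E[\Phi_\ell]+12H+6d\log(5K_\ell B_\ell).
\end{equation}

\emph{Step 3: the recursion.} Let $\ell\ge2$. Insert \eqref{eq:phi} into \eqref{eq:N}, and use $B_{\ell-1}\le2B_\ell$ and $d\le H$:
\[
B_\ell\le\tfrac12B_{\ell-1}+C\Bigl(1+\frac dH\log(dK_\ell)\Bigr)+C\log B_\ell .
\]
The last term is at most $B_\ell/4$ plus an absolute constant. Therefore
\[
B_\ell\le\tfrac23B_{\ell-1}+C\Bigl(1+\frac dH\log(dK_\ell)\Bigr).
\]
For $\ell=1$, \eqref{eq:phi1} gives the same inequality with the extra term $C(d/H)\log(1+\Delta/\nu)$. Since $K_\ell$ is nondecreasing, iterating proves \eqref{eq:B}.
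\end{proof}

We can now state the main result.

\begin{theorem}[Work Complexity]\label{thm:work}
Let $\beta>0$. Run Algorithm~\ref{alg} with $H=d\log(ed)$, any $\nu>0$, and sample sizes satisfying $2^{\ell/\beta}\le m_\ell\le2^{1+\ell/\beta}$. Suppose Assumptions~\ref{a:rcr} and~\ref{a:res} hold with $r(m_\ell)\le Rm_\ell^{-\beta}$. Then $\mu(\hat x^L)\to0$ almost surely, and for every $L\ge1$,
\begin{equation}\label{eq:main}
\E[\mu(\hat x^L)]\le\tau\left(\frac{d\log(ed)}{\E[W_L]}\right)^{\beta},\qquad
\tau:=C_\beta\max\{R,\nu\}\left(1+\frac{\log\bigl(1+(R+\Delta)/\nu\bigr)}{\log(ed)}\right)^{1+\beta}.
\end{equation}
For all sufficiently large $L$, \eqref{eq:main} holds with $\Delta$ replaced by $0$. If $\mu(x)\ge\gamma_0\operatorname{dist}(x,\Sol)$ on $\X$, the same bounds, divided by $\gamma_0$, hold for $\E[\operatorname{dist}(\hat x^L,\Sol)]$.
\end{theorem}
\begin{proof}
Since $r(m_\ell)\le R2^{-\ell}$, we have $K_\ell\le\max\{1,R/\nu\}$. Let $b$ be the expression in the large parentheses in $\tau$. By \eqref{eq:B}, $B_\ell\le Cb$ for all $\ell$. Theorem~\ref{thm:iter} then gives
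\begin{equation}\label{eq:pair}
\E[\mu(\hat x^L)]\le Cb\max\{R,\nu\}2^{-L},\qquad
\E[W_L]\le H\sum_{\ell\le L}m_\ell B_\ell\le C_\beta\,bH\,2^{L/\beta}.
\end{equation}
Eliminating $2^L$ proves \eqref{eq:main}. The first bound in \eqref{eq:pair} is summable in $L$, which gives almost sure convergence.

The term of \eqref{eq:B} containing $\Delta$ tends to zero. So does its average with weights $m_1,\dots,m_L$. Thus \eqref{eq:pair} holds for large $L$ with $\Delta$ deleted from $b$. The last assertion is immediate.
\end{proof}

Three observations relate Theorem~\ref{thm:work} to~\cite{PS}.
\begin{enumerate}
\item[(a)] Under Assumptions 1 and 2 of~\cite{PS}, take $\beta=1/2$, $R=2\sqrt{\kappa_0}$ and $m_\ell=4^\ell$. Since $\E[\sqrt{W_L}]\le\sqrt{\E[W_L]}$, Algorithm~\ref{alg} satisfies both conclusions of~\cite[Theorem 5.3]{PS} without Assumption 4 of that paper.
\item[(b)] The algorithm need not know $R$. If $R/d\le\nu\le R$, then $\tau\le C_\beta R$ for large $L$. A smaller $\nu$ costs only a power of $\log(R/\nu)$.
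\item[(c)] The proof uses only the convexity of $f$ and \eqref{eq:key}. It therefore applies to any convex sample-path functions with computable subgradients, such as empirical convex risk measures of the recourse cost.
\end{enumerate}

The schedule in Theorem~\ref{thm:work} depends on $\beta$, which may in turn depend on unknown curvature. The next theorem shows that overestimating $\beta$ is harmless at most iterations.

\begin{theorem}[Unknown Exponent]\label{thm:unknown}
Run Algorithm~\ref{alg} with $H=d$, any $\nu>0$ and $m_\ell=\lceil2^{\ell/\beta_0}\rceil$. Suppose Assumptions~\ref{a:rcr} and~\ref{a:res} hold with $r(m_\ell)\le Rm_\ell^{-\beta}$, where $R>0$ and $0<\beta<\beta_0$. For every $\eta\in(0,1)$,
\[
\E[\mu(\hat x^L)]\le C_{\eta,\beta_0}\,R\,\bigl(d/\E[W_L]\bigr)^\beta
\]
for all $L$ outside a set of upper density at most $\eta$.
\end{theorem}
\begin{proof}
Here $K_L=O(2^L)$, so $B_L=O(L)$ by \eqref{eq:B}. In this proof, the constants in $O(\cdot)$ may depend on the instance.

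Let $J=N_1+\dots+N_L\ge1$, and follow $\log Z(U_j)$ from $j=1$ to $J$. Within an outer iteration, each step lowers it by at least $1/6$. At most $L-1$ steps have $k:=\ell(j+1)-\ell(j)>0$. For these, $U_{j+1}\ge4^{-k}U_j$, so by Lemma~\ref{lem:scale} the increase is at most $d+kd\log4$. Hence
\[
\log Z(U_J)\le\log Z(U^1)-(J-L)/6+Ld(1+\log4).
\]
On the other hand, Lemma~\ref{lem:two}(a) and $|A_\ell|\ge|A_1|$ give
\[
\log Z(U_J)\ge\log|A_1|-2d-d\log\sum_{\ell\le L}Y_{\ell,\infty}.
\]
By \eqref{eq:Y}, the last sum has mean $O(L2^L)$. Combining the two displays and applying Jensen's inequality,
\[
\E[J]\le L+6Ld(1+\log8)+O(\log L)\le20dL
\]
for large $L$. Summing geometric series, we get
\[
\sum_{\ell\le L}B_\ell\le\frac{2\E[J]}d\le40L,\qquad
\sum_{\ell\le L}2^{-\ell/\beta_0}\E[W_\ell]\le C_{\beta_0}\E[J]\le C_{\beta_0}dL .
\]
So, outside a set of upper density at most $\eta$, both $B_L\le80/\eta$ and $\E[W_L]\le C_{\eta,\beta_0}d\,2^{L/\beta_0}$. For large $L$,
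\[
K_L\epsilon_L=\max\Bigl\{\nu2^{-L},\max_{k\le L}2^{k-L}r(m_k)\Bigr\}\le R\,2^{-L\beta/\beta_0}.
\]
Apply Lemma~\ref{lem:error} and eliminate $2^{L/\beta_0}$.
\end{proof}

We close the section with a lower bound, by the standard hypercube argument of Assouad (see~\cite{Tsy}, and~\cite{ABRW} for its use in optimization). It concerns algorithms that learn about the law of $\xi$ only from scenarios whose LP they solve.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\beta\in[1/2,1]$, $R>0$ and $\overline W\ge n$. There is a finite family of $n$-dimensional 2SLPs, differing only in the law of $\xi$, with the following properties. Each has $\Delta\le R$ and satisfies Assumption~\ref{a:res} under iid sampling with $r(m)=Rm^{-\beta}$. Any algorithm that uses iid scenarios and has expected work at most $\overline W$ on every member has, on some member,
\[
\E[\mu(\hat x)]\ge\frac R{64}\Bigl(\frac n{\overline W}\Bigr)^\beta .
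\]
\end{theorem}
\begin{proof}
Put $\delta=(8\overline W)^{-1/2}$ and $m_0=1/(n\delta^2)=8\overline W/n$. Choose $a$ so that $2a\delta n=Rm_0^{-\beta}$. Let $\X=[-1,1]^n$, $c=0$ and $Q(x,\xi)=\min\{y\ge0:y\ge a(n+\xi^\top x)\}$. For $v\in\{\pm1\}^n$, let the coordinates of $\xi$ be independent signs with means $-\delta v_i$. Then $\mu(x)=a\delta\|x-v\|_1$ and $\Delta=2a\delta n\le R$.

We first bound the resolution. We have $\E|\be(x)-\be(x')|^2\le a^2\|x-x'\|_2^2/m$, and so
\[
\E[e(x,x')]\le2a\sqrt{n/m}=\Delta(m_0/m)^{1/2}.
\]
Also $\|x-x'\|_2^2\le2\|x-x'\|_1\le4t/(a\delta)$, where $t:=(\mu(x)+\mu(x'))/2$. If $t=0$, then $e(x,x')=0$. Otherwise the inequality $[z-t]_+\le z^2/(4t)$ gives
\[
\E[e(x,x')]\le a/(\delta m)\le\Delta\,m_0/m.
\]
The smaller of the two bounds is at most $\Delta(m_0/m)^\beta=Rm^{-\beta}$.

Now let each LP reveal its whole scenario. Flipping one coordinate of $v$ changes the law of a scenario by relative entropy $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$. By Wald's identity, the relative entropy between the two laws of everything observed is at most $4\delta^2\overline W=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $v$, each event $\{v_i\hat x_i\le0\}$ therefore has probability at least $1/4$. Thus $\E[\mu(\hat x)]\ge a\delta n/4=Rm_0^{-\beta}/8$, which implies the claim.
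\end{proof}

For problems with $\Delta\le R$, Theorem~\ref{thm:work} with $\nu=R$ has $\tau\le C_\beta R$ for every $L$. The two bounds therefore differ only by a constant and the factor $(\log ed)^\beta$.

\section{RATES FOR SPECIFIC SAMPLING SCHEMES}\label{sec:schemes}
In this section each sample is generated independently of the past, so Assumption~\ref{a:res} need only be checked at deterministic points. We say that $(P)$ has \emph{quadratic growth} if $\mu(x)\ge\gamma\|x-x^*\|_2^2$ on $\X$ for some $\gamma>0$.

\begin{lemma}\label{lem:res}
\begin{enumerate}
\item[(a)] If $\E|\be(x)|\le\delta_m$ for all $x\in\X$, one may take $r(m)=2\delta_m$.
\item[(b)] If $(P)$ has quadratic growth and $\E|\be(x)-\be(x')|^2\le\delta_m^2\|x-x'\|_2^2$ for all $x,x'\in\X$, one may take $r(m)=\delta_m^2/\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $e(x,x')\le|\be(x)|+|\be(x')|$. For (b), we may assume $x\ne x'$. Then $t:=(\mu(x)+\mu(x'))/2\ge\gamma\|x-x'\|_2^2/4$, and $e(x,x')\le|\be(x)-\be(x')|^2/(4t)$.
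\end{proof}

Ordinary quadrature bounds now become work complexity bounds.

\begin{corollary}\label{cor:schemes}
Theorem~\ref{thm:work} gives $\E[\mu(\hat x^L)]=O(\E[W_L]^{-\beta})$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\beta=1/2$, if $\operatorname{Var}Q(x,\xi)\le\sigma^2$ for all $x$ and the sampling is iid or LHS. Here $R=2\sqrt2\,\sigma$.
\item[(b)] $\beta=1-1/p$, if $\sup_x\E|Q(x,\xi)|^p<\infty$ for some $p\in(1,2)$ and the sampling is iid.
\item[(c)] $\beta=1/2+1/k$, if $c_2,W,T$ are deterministic, $h$ is affine in $\xi$, $\xi$ is uniform on $[0,1]^k$, and the samples are scrambled Sobol' nets. Under quadratic growth one may take $\beta=1+1/k$.
\item[(d)] $\beta=3/2$, if $\xi$ is uniform on $[0,1]^k$, the sampling is LHS, and $Q(x,\xi)=\sum_{i\le k}Q_i(x,\xi^{(i)})$, where $\xi^{(i)}$ is the $i$-th coordinate and each $Q_i$ is a finite maximum of affine functions, as in simple recourse. Under quadratic growth one may take $\beta=2$.
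\end{enumerate}
\end{corollary}
\begin{proof}
For (a), the variance of $F(x)$ is at most $\sigma^2/m$ under iid sampling. Under LHS with $m\ge2$ it is at most $\sigma^2/(m-1)$~\cite{O97}. For (b), the von Bahr--Esseen inequality~\cite{vBE} gives $\E|\be(x)|^p\le2m^{1-p}\,\E|Q(x,\xi)-\E Q(x,\xi)|^p$. In both cases apply Lemma~\ref{lem:res}(a).

For (c), take each $m_\ell$ to be a power of $2$. A scrambled Sobol' net is unbiased, and for every $\varphi\in L^2[0,1]^k$ its variance is at most $C_k\operatorname{Var}(\varphi)/m$~\cite{O98}. By the net property, it integrates exactly all functions that are constant on the dyadic cubes of some side $\theta\le C_km^{-1/k}$. Let $\varphi_\theta$ be the average of $\varphi$ over these cubes. Then
\begin{equation}\label{eq:net}
\text{the mean squared error for }\varphi\text{ is at most }C_k\,m^{-1}\|\varphi-\varphi_\theta\|_{L^2}^2 .
\end{equation}
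By LP duality, $Q$ is the maximum of finitely many affine functions of $(x,\xi)$. So $\varphi=Q(x,\cdot)$ is Lipschitz uniformly in $x$, and $\|\varphi-\varphi_\theta\|_{L^2}=O(\theta)$. Lemma~\ref{lem:res}(a) gives the first exponent.

Next let $\varphi=Q(x,\cdot)-Q(x',\cdot)=\int_0^1\psi^t\,dt$, where $\psi^t(\xi)$ is the derivative of $Q(\cdot,\xi)$ at $x'+t(x-x')$ in the direction $x-x'$. Each $\psi^t$ is $O(\|x-x'\|_2)$ in absolute value. It is constant on every cube that misses the boundedly many hyperplanes on which two affine pieces cross. The other cubes have total volume $O(\theta)$. By Minkowski's inequality, $\|\varphi-\varphi_\theta\|_{L^2}^2=O(\theta\|x-x'\|_2^2)$. Lemma~\ref{lem:res}(b) gives the second exponent.

For (d), LHS places one independent uniform point in each of $m$ equal subintervals of every coordinate. So \eqref{eq:net} holds for each summand with $k=1$ and $\theta=1/m$. Apply the argument for (c) to each summand and add the errors.
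\end{proof}

\section{CONCLUDING REMARKS}
The work complexity of a 2SLP is controlled by how accurately a sample compares two nearly optimal decisions. Algorithm~\ref{alg} halves its error bound with $O(n\log 2n)$ cuts in expectation, regardless of conditioning. It therefore converts any polynomial rate for the resolution into the same rate in work.

Three questions remain open. We do not know whether the factor $\log 2n$, which comes from Lemma~\ref{lem:probe}(c), can be removed at every iteration. We also do not know whether the exceptional set in Theorem~\ref{thm:unknown} is necessary. Finally, it would be useful in practice to obtain the same guarantees with a linear or quadratic master problem in place of the moments of $e^{-U}$.

\end{document}
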